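\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\noindent\underline{proof}\par\noindent\ignorespaces}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short proof of Barone's approximation theorem\\ for noisy complex moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A complex measure with $p$ atoms is observed through $n\ge 2p$ moments
corrupted by Gaussian noise of standard deviation $\sigma$. Exact
interpolation of the data produces a random measure with $n/2$ atoms. A theorem
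of Barone states that its expectation recovers the unknown weights with error
$o(\sigma)$. A short, self-contained proof is given, which neither locates the
random atoms nor separates those due to the signal from those due to the noise.
The bias divided by $\sigma$ is an odd function of $\sigma$. Rational
dependence on the data and one mean square estimate show that it has a
two-sided limit at $\sigma=0$. The limit is therefore zero.

\medskip
\noindent{\it Key words and phrases:} Complex moments; Prony's method; Pad\'e
approximants; Hankel pencils; Cauchy transform; area formula

\section*{Introduction}

Let $\xi_1,\dots,\xi_p$ be distinct interior points of a compact set
$D\subset\C$, let $c_1,\dots,c_p\in\C$, and write
$$S(z)=\sum_{j=1}^p c_j\delta(z-\xi_j),\qquad s_k=\sum_{j=1}^p c_j\xi_j^k$$
for the corresponding measure and its moments. Fix $n=2m\ge 2p$ and put
$s=(s_0,\dots,s_{n-1})$. The data are
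$$\ba=s+\sigma\by,$$
where $\by$ has density $\pi^{-n}e^{-|y|^2}$ on $\C^n$. Bold type marks random
quantities, and $dz$ is area measure. Almost surely the data can be written as
$\ba_k=\sum_{j=1}^m\bg_j\bz_j^k$, $0\le k<n$, where the nodes $\bz_j$ are the
generalized eigenvalues of a Hankel pencil. This defines the random measure
$$\bS_n(z)=\sum_{j=1}^m\bg_j\delta(z-\bz_j)$$
and its expectation $S_n(z)=E[\bS_n(z)]$. The masses given to a set $B$ are
denoted by $S(B)$ and $\bS_n(B)$.

In \cite[Theorem 5]{bar08} Barone states that, for an identifiable $S$, the
integral of $S_n$ over a disc isolating $\xi_h$ is $c_h+o(\sigma)$, while its
integral over any subset of $D$ lying outside these discs is $o(\sigma)$. His
$\mathsf P$-transform, and the algorithm of \cite{bar10}, are based on this
result. The main difficulty arises when $n>2p$: the noiseless pencil is then
singular, and the nodes are not continuous functions of the data at $s$.

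The only earlier argument we know is the one in \cite{bar08}. It represents part
of the noise by $m-p$ artificial atoms at roots of unity and expands all nodes
and weights in Taylor series about an auxiliary moment vector. It then uses the
condensed density of the nodes to match $p$ of them with the $\xi_h$. Two of its
steps would need further estimates. For $n>2p$ the expansion is established on a
ball of radius $O(\sigma^2)$, but it is integrated term by term against noise of
size $\sigma$. Also, the event that a given node falls in a given disc is
treated as certain or impossible.

The proof below dispenses with all three devices and treats $n=2p$ and $n>2p$
alike. Let
$$q(x)=\prod_{j=1}^p(x-\xi_j).$$
On polynomials of degree less than $n$ the measure $\bS_n$ is exactly unbiased.
By Hermite interpolation, it remains to show that the mean of
$\sigma^{-1}q^2\bS_n$ tends to zero. This mean is odd in $\sigma$. On the other
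hand, the Cauchy transform of $\sigma^{-1}q^2\bS_n$ is rational in $\sigma$, so
it has the same limit from both sides of $0$. The only estimate required is the
one that lets this limit pass under the expectation.

Several ingredients are borrowed. The annihilating polynomial $q$ and Lemma
\ref{prony} belong to Prony's method (see \cite{hen}). Formula (\ref{sens}) is a
standard sensitivity formula; the conditioning of the nodes is studied in
\cite{bgl}. Averaging a squared condition number by a change of variables and a
degree count is a technique of Shub and Smale \cite{ss}, applied to pencils by
Armentano and Beltr\'an \cite{ab}. The Cauchy transform of $\bS_n$ is a Pad\'e
approximant, and Gilewicz and Pindor \cite{gp} studied such approximants as
functions of the noise amplitude in order to describe their spurious poles. Apart
from textbook analysis, everything we use is proved here.

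Section 1 contains the mean square estimate. Section 2 contains the symmetry
argument and the theorem. Section 3 records what follows for the estimator
behind the $\mathsf P$-transform.

\section{Generalized eigenvalues of the pencil and size of the weights}

For $a\in\C^n$ and a polynomial $f(x)=\sum_{k<n}f_kx^k$, put
$\la a,f\ra=\sum_k a_kf_k$, and let $\|f\|$ be the Euclidean norm of the
coefficients. Define
$$U_0=(a_{i+j})_{0\le i,j<m},\qquad U_1=(a_{i+j+1})_{0\le i,j<m},\qquad
Q_a(z)=\det[U_1-zU_0].$$
Call $a$ \emph{regular} if $Q_a$ has degree $m$ and distinct roots
$\zeta_1,\dots,\zeta_m$. In that case let $\ell_j$ be the Lagrange polynomials,
of degree $m-1$ with $\ell_j(\zeta_i)=\delta_{ij}$, and let
$\gamma_j=\la a,\ell_j\ra$. The regular vectors form an open set, on which
$\zeta_j$ and $\gamma_j$ are locally holomorphic by the implicit function
theorem. Sums over $j$ do not depend on the local numbering.

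\begin{lemma}\label{prony}
Almost every $a\in\C^n$ is regular, and for regular $a$
\begin{equation}\label{quad}
\la a,f\ra=\sum_{j=1}^m\gamma_jf(\zeta_j)\qquad\mbox{whenever }\deg f<n.
\end{equation}
\end{lemma}

\begin{proof}
Regularity fails exactly where $\det U_0$ times the discriminant of $Q_a$
vanishes. This polynomial in $a$ is not identically zero. Indeed, the moments of
$m$ distinct unit masses give $U_0=VV^T$ and $U_1=VZV^T$, where $V$ and $Z$ are
the Vandermonde and diagonal matrices of their positions.

If $a$ is regular then $U_0$ is invertible, so there is a monic $P$ of degree
$m$ with $\la a,x^iP\ra=0$ for $0\le i<m$. Hence $U_1=U_0M$, where $M$ is the
matrix of multiplication by $x$ modulo $P$, and $Q_a$ is a constant multiple of
$P$. Thus $f-\sum_jf(\zeta_j)\ell_j$ is $P$ times a polynomial of degree less
than $m$, and $\la a,\cdot\ra$ annihilates it.
\end{proof}

From now on $\sigma$ may be any nonzero real number, positive or negative. The
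measure $\sigma^{-1}q^2\bS_n$ has weights
$$\bb_j=\sigma^{-1}\bg_j\,q(\bz_j)^2 .$$
For a Borel function $\psi$ on $\C$ let
$$\|\psi\|_*^2=\int_\C\frac{|\psi(z)|^2}{1+|z|^2}\,dz.$$
The letter $C$, without a subscript, denotes constants that depend only on $n$
and $q$.

\begin{lemma}\label{ms}
For every $\sigma\ne0$ and every Borel function $\psi$,
$$E\Big[\sum_{j=1}^m|\bb_j\psi(\bz_j)|^2\Big]\le C\|\psi\|_*^2 .$$
\end{lemma}

\begin{proof}
Let $a=s+\sigma y$ be regular, and write $\partial_k=\partial/\partial y_k$ and
$\nabla=(\partial_0,\dots,\partial_{n-1})$. We use (\ref{quad}) twice. First,
$q\ell_j$ has degree less than $n$ and vanishes at every $\xi_h$. So
$\la s,q\ell_j\ra=0$, and
\begin{equation}\label{ann}
\gamma_j\,q(\zeta_j)=\sigma\la y,q\ell_j\ra .
\end{equation}
Second, differentiating (\ref{quad}) with $f$ fixed gives
$$\sigma f_k=\sum_{i=1}^m\big(f(\zeta_i)\,\partial_k\gamma_i+
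\gamma_if'(\zeta_i)\,\partial_k\zeta_i\big).$$
At the given point choose $f=(x-\zeta_j)\ell_j^2$, which has degree $n-1$ and
satisfies $f(\zeta_i)=0$ and $f'(\zeta_i)=\delta_{ij}$. Then
$\gamma_j\partial_k\zeta_j=\sigma f_k$ for all $k$, so $\gamma_j\neq0$ and
\begin{equation}\label{sens}
|\gamma_j|\,|\nabla\zeta_j|=|\sigma|\,\|(x-\zeta_j)\ell_j^2\| .
\end{equation}
For polynomials of bounded degree, the norm of a product is comparable to the
product of the norms, by compactness of the unit sphere. Therefore (\ref{ann})
and (\ref{sens}) give
$$|\gamma_jq(\zeta_j)|^2\le C\sigma^2|y|^2\|\ell_j\|^2
\le C|\sigma|\,|y|^2\frac{|\gamma_j|\,|\nabla\zeta_j|}{\sqrt{1+|\zeta_j|^2}},
\qquad\mbox{hence}\qquad
|b_j|\le \frac{C|y|^2\,|\nabla\zeta_j|}{\sqrt{1+|\zeta_j|^2}}.$$
Put $g(z)=|\psi(z)|^2/(1+|z|^2)$. As $|y|^4e^{-|y|^2}\le Ce^{-|y|^2/2}$, we
obtain
\begin{equation}\label{int}
E\Big[\sum_j|\bb_j\psi(\bz_j)|^2\Big]\le
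C\sum_{k=0}^{n-1}\int e^{-|y|^2/2}\sum_j g(\zeta_j)\,|\partial_k\zeta_j|^2\,dy ,
\end{equation}
where integrals in $y$ extend over the regular points.

Fix $k$ and all the coordinates of $y$ except $y_k$. The real Jacobian of
$y_k\mapsto\zeta_j$ is $|\partial_k\zeta_j|^2$. Split the regular values of
$y_k$ into countably many Borel pieces, each inside a disc on which the
$\zeta_j$ are holomorphic. Changing variables with multiplicity (the area
formula) on each piece and summing, we get
$$\int\sum_jg(\zeta_j)\,|\partial_k\zeta_j|^2\,dy_k=\int_\C g(z)N(z)\,dz,$$
where $N(z)$ counts the regular values of $y_k$ for which $Q_a(z)=0$. If there
are any regular values, $Q_a(z)$ is a nonzero polynomial in $(y_k,z)$ of degree
at most $m$ in $y_k$. So $N(z)\le m$ for all but finitely many $z$, and the last
integral is at most $m\|\psi\|_*^2$. To finish, bound $e^{-|y_k|^2/2}$ by $1$ in
the $k$-th term of (\ref{int}) and integrate over the other coordinates.
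\end{proof}

\noindent\underline{Remark}. Using $\gamma_j=\la a,\ell_j\ra$ in place of
(\ref{ann}) gives
$|\gamma_j|\le C|\sigma|^{-1}|a|^2|\nabla\zeta_j|/\sqrt{1+|\zeta_j|^2}$. The same
integration then gives
$E[\sum_j|\bg_j\psi(\bz_j)|^2]\le C_{s,\sigma}\|\psi\|_*^2$. Taking indicators
for $\psi$, we see that on every bounded set $E[\bS_n]$ is a finite, absolutely
continuous complex measure. Thus $S_n(z)$ is a locally integrable function, and
$\int_BS_n(z)dz=E[\bS_n(B)]$ for bounded Borel sets $B$.

\section{Approximation of $S(z)$ by $E[\bS_n(z)]$}

Lemma \ref{ms} shows that $q^2\bS_n$ is of order $\sigma$. We now show that its
mean is of smaller order.

\begin{lemma}\label{odd}
If $\|\psi\|_*<\infty$, then
$$\Lambda_\sigma(\psi):=E\Big[\sum_{j=1}^m\bb_j\psi(\bz_j)\Big]\longrightarrow0
\qquad\mbox{as }\sigma\to0 .$$
\end{lemma}

\begin{proof}
By Lemma \ref{ms}, $|\Lambda_\sigma(\psi)|\le C\|\psi\|_*$ for all $\sigma\ne0$.
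By density we may therefore assume that $\psi$ is smooth and supported in a
closed disc $K$. Replacing $(\sigma,\by)$ by $(-\sigma,-\by)$ preserves $\ba$
and changes the sign of each $\bb_j$. As $-\by$ and $\by$ have the same law,
$$\Lambda_{-\sigma}(\psi)=-\Lambda_\sigma(\psi).$$
So it suffices to show that $\Lambda_\sigma(\psi)$ has a two-sided limit at
$\sigma=0$.

The Cauchy--Pompeiu formula
$\psi(\zeta)=-\frac1\pi\int_K\bar\partial\psi(z)(z-\zeta)^{-1}dz$ gives
\begin{equation}\label{cp}
\Lambda_\sigma(\psi)=-\frac1\pi
E\Big[\int_K\bF_\sigma(z)\,\bar\partial\psi(z)\,dz\Big],
\qquad \bF_\sigma(z)=\sum_{j=1}^m\frac{\bb_j}{z-\bz_j}.
\end{equation}
By (\ref{quad}), applied to a polynomial in $x$ of degree less than
$\max(2p,m)\le n$,
$$\bF_\sigma(z)=\frac{1}{\sigma Q_\ba(z)}
\Big\la \ba,\ \frac{q(x)^2Q_\ba(z)-q(z)^2Q_\ba(x)}{z-x}\Big\ra .$$
The right side is a quotient of polynomials in $(\sigma,\by,z)$, and we take it
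as the definition of $\bF_\sigma(z)$ also when $\ba$ is not regular. For almost
every $(\by,z)$ its denominator is nonzero at $\sigma=1$. It is then a rational
function of $\sigma$, and so it has a two-sided limit
$\bF_0(z)\in\C\cup\{\infty\}$ as $\sigma\to0$.

Let $\kappa(\zeta)$ be the norm of $z\mapsto(z-\zeta)^{-1}$ in $L^{3/2}(K)$.
This function is bounded and is $O(1/|\zeta|)$ at infinity, so
$\|\kappa\|_*<\infty$. By the inequalities of Minkowski and H\"older, and by
Lemma \ref{ms},
$$E\Big[\int_K|\bF_\sigma(z)|^{3/2}dz\Big]\le
E\Big[\Big(\sum_j|\bb_j|\kappa(\bz_j)\Big)^{3/2}\Big]\le C\|\kappa\|_*^{3/2}.$$
Hence $\bF_0$ is finite almost everywhere by Fatou's lemma, and the $\bF_\sigma$
are uniformly integrable for the product of the law of $\by$ with area measure
on $K$. By Vitali's theorem $\bF_\sigma\to\bF_0$ in $L^1$ of this finite
measure. Therefore (\ref{cp}) has a two-sided limit.
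\end{proof}

In \cite{bar08}, $S$ is called \emph{identifiable} if there are disjoint discs
$N_h=\{z:|z-\xi_h|\le r_h\}$, $r_h>0$, on each of which the condensed density
$\frac1mE[\sum_j\delta(z-\bz_j)]$ is unimodal. (Disjointness is written there as
$\bigcap_hN_h=\emptyset$; that each disc is to contain only one of the $\xi_j$
is spelled out in \cite[Section 1]{bar10}.) The discs are held fixed as
$\sigma\to0$. Barone's theorem is the last assertion of the following one, in
which unimodality plays no part.

\begin{teo}\label{main}
Let $B\subset\C$ be a Borel set whose boundary contains none of
$\xi_1,\dots,\xi_p$. Then
$$E[\bS_n(B)]=S(B)+o(\sigma)\quad\mbox{as }\sigma\to0,\qquad
E\big[|\bS_n(B)-S(B)|^2\big]\le C_B\,\sigma^2,$$
with $C_B$ independent of $\sigma$. In particular, if $S$ is identifiable, then
$$\int_{N_h}S_n(z)\,dz=c_h+o(\sigma),\quad h=1,\dots,p,\qquad\mbox{and}\qquad
\int_AS_n(z)\,dz=o(\sigma)$$
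for every Borel set $A\subset D\setminus\bigcup_hN_h$.
\end{teo}

\begin{proof}
Let $f$ be the Hermite polynomial of degree less than $2p$ with
$f(\xi_h)=1_B(\xi_h)$ and $f'(\xi_h)=0$ for all $h$. Since $1_B$ is constant
near each $\xi_h$, we have
$$1_B=f+q^2\psi$$
with $\psi$ bounded on $\C$ and $O(1/|z|)$ at infinity. Thus
$\|\psi\|_*<\infty$. By (\ref{quad}) and the equality $\la s,f\ra=S(B)$,
$$\bS_n(B)-S(B)=\sigma\Big(\la\by,f\ra+\sum_{j=1}^m\bb_j\psi(\bz_j)\Big).$$
The term $\la\by,f\ra$ has mean zero and variance $\|f\|^2$. The sum has mean
$o(1)$ by Lemma \ref{odd} and bounded second moment by Lemma \ref{ms}. This
proves the first two assertions.

For the last one, $\xi_h$ is interior to the closed disc $N_h$ and the other
$\xi_j$ lie outside it, while no $\xi_j$ is in the closure of $A$. So we may
take $B=N_h$, for which $S(B)=c_h$, and $B=A$, for which $S(B)=0$.
\end{proof}

\section{A consequence for the $\mathsf P$-transform}

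The $\mathsf P$-transform of \cite{bar08} is built from pseudosamples
$\ba+\sigma'\by^{(r)}$, $r=1,\dots,R$, where $\by,\by^{(1)},\dots,\by^{(R)}$ are
independent and identically distributed. It discretizes the average
$\hat\bS_{n,R}$ of the $R$ measures that interpolate them. Put
$\tilde\sigma^2=\sigma^2+\sigma'^2$.

\begin{cor}
For $B$ as in Theorem \ref{main}, and uniformly in $R$,
$$E[\hat\bS_{n,R}(B)]=S(B)+o(\tilde\sigma)\quad\mbox{as }\tilde\sigma\to0,\qquad
E\big[|\hat\bS_{n,R}(B)-S(B)|^2\big]\le C_B\,\tilde\sigma^2 .$$
\end{cor}

\begin{proof}
Each pseudosample has the law of $s+\tilde\sigma\by$. Apply Theorem \ref{main}
to each and average, using the convexity of $|\cdot|^2$ for the second claim.
\end{proof}

\end{document}
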